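# On the Limits of Nullspace Consistency in Simulation-Based Iterative Methods for Singular Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary iterations for a singular consistent system $Ax=b$, with $A$ and $b$ replaced by running sample averages. Wang and Bertsekas showed that the residuals converge to zero if the sampling preserves the nullspace of $A$. We determine how far this condition can be weakened when the sampling errors lie in a given linear space. The residuals converge for all integrable i.i.d. samples and all convergent methods with locally Lipschitz scaling if and only if the errors preserve the nullspace or never increase the rank of the augmented matrix $[A\ \ b]$. For samples of finite variance, the same holds with an explicit second-order relaxation of the rank condition. For a single method, by contrast, no computable exact criterion exists. Almost sure convergence of the residuals of the basic projection and proximal iterations is undecidable in dimension 252, even when $A$ and $b$ are fixed and the errors are driven by i.i.d. copies of one explicit integrable random vector.

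## 1. Introduction

Let $A$ be an $n\times n$ matrix of rank $r$, with $0<r<n$, and suppose that $Ax=b$ has a solution. We are concerned with the iteration

$$x_{k+1}=x_k-\gamma G(Ax_k-b) \tag{1}$$

and with its simulation-based version

$$x_{k+1}=x_k-\gamma G_k(A_kx_k-b_k),\qquad (A_k,b_k)=\frac1k\sum_{t=1}^k(W_t,v_t), \tag{2}$$

where $(W_t,v_t)$ are samples of $(A,b)$ and $G_k\to G$.

Convergence of (1) is characterized by a simple spectral test ([WB13], Prop. 2). For (2), Wang and Bertsekas [WB13] showed that the residuals $Ax_k-b$ may diverge even when this test is passed. They also showed that the residuals converge to 0 under *nullspace consistency*, which requires $A_k$ and $G_kA_k$ to have eventually the same nullspace as $A$. Their other remedies restrict the method ([WB13], Section 4) or modify it [WB14]. To our knowledge, no weaker condition on the sampling has been shown to suffice for all convergent methods.

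We ask whether nullspace consistency can be improved to a necessary and sufficient condition. There are two answers.

(a) If the condition must serve *all* convergent methods and all i.i.d. samples with errors in a given linear space, then there is exactly one alternative, which we call *rank consistency*. It allows the nullspace to move, and it makes the iterates themselves converge under a first moment assumption alone. For samples of finite variance, a second-order version of it is the exact alternative.

(b) If the condition is to be exact for *one* method, even $G_k=I$, then it cannot be computable. This remains true when the law of the noise is fixed in advance.

Several ideas come from earlier work. Preservation of rank is the classical condition for continuity of the pseudoinverse [Ste69]. Here we must also control the displacement that the iterates accumulate as the solution set moves. We do this by following a spectral projection, as in the adiabatic theorem [Kat50], and by using $p$-variation estimates in the manner of Young [You36] and Lyons [Lyo94]. Shifting a mean by a rare large value goes back to Bahadur and Savage [BS56], and category arguments of the kind we use appear in Dembo and Peres [DP94].

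For (b), we start from the reduction by which Blondel and Tsitsiklis [BT00] proved that boundedness of matrix products is undecidable. A continuous-time analog has recently been obtained [CT26], and we claim no novelty for the passage from products to flows. Those results concern arbitrary switching among fixed matrices. In (2) the matrices converge, the limiting iteration is convergent, and under i.i.d. sampling no switching signal can be chosen.

In Section 2 we state the exact conditions. We prove their sufficiency in Section 3 and their necessity in Section 4. Section 5 contains the undecidability result.

A prime denotes transposition, $A^\dagger$ is the pseudoinverse, and $\mathbf N(A)$ is the nullspace. The symbol $\tilde O$ hides powers of $\log k$. Constants in pathwise estimates may depend on the sample path. We will often use the following fact. If $a\in[0,1)$, $\delta_k>0$, $\delta_{k+1}/\delta_k\to1$, and $F_{k+1}-F_k=O(\delta_k)$, then

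$$z_{k+1}=az_k+(1-a)F_k+O(\delta_k)\quad\Longrightarrow\quad z_k=F_k+O(\delta_k). \tag{3}$$

Indeed, $(z_k-F_k)/\delta_k$ obeys an eventually contractive recursion with bounded input.

## 2. Sampling patterns

### 2.1. Three consistency conditions

A *method* consists of a stepsize $\gamma>0$ and a rule $G_k=\Gamma(A_k,b_k)$, where $\Gamma$ is Lipschitz continuous near $(A,b)$. It is *convergent* if (1), with $G=\Gamma(A,b)$, converges to a solution from every initial iterate. This covers the projection, extragradient, proximal, and standard splitting methods.

A *pattern* is a linear space $L$ of pairs $(E,f)\in\Re^{n\times n}\times\Re^n$. The samples *have pattern* $L$ if $(W_t-A,v_t-b)\in L$ for all $t$. Thus $L$ records which entries are noisy and which linear relations the errors obey. An *i.i.d. sampler* is an i.i.d. integrable sample sequence with mean $(A,b)$.

We call $L$ *safe* for a class of samplers if $Ax_k-b\to0$ with probability 1 for every sampler in the class that has pattern $L$, every convergent method, and every initial iterate.

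Let the columns of $U$ and $Y$ be orthonormal bases of $\mathbf N(A)$ and $\mathbf N(A')$, and let $x^*$ be a solution. Each of the following conditions is understood to hold for all $(E,f)\in L$.

- **(N)** *Nullspace consistency:* $EU=0$.
- **(R)** *Rank consistency:* $\operatorname{rank}[A+E\ \ \ b+f]\le r$.
- **(R2)** *Second-order rank consistency:* $Y'EU=0$, $\ Y'(f-Ex^*)=0$, and $Y'EA^\dagger EU=0$.

**PROPOSITION 1 (Characterization of Safe Patterns).**

*(a) A pattern is safe for all i.i.d. samplers if and only if it satisfies (N) or (R).*

*(b) A pattern is safe for all i.i.d. samplers of finite variance if and only if it satisfies (N) or (R2).*

This follows from Props. 2 and 3 below. All three conditions are polynomial identities on $L$, so they are decidable for rational data.

### 2.2. Canonical coordinates and examples

We may translate $x$ by $x^*$ and change bases independently in the variables and in the equations, absorbing the changes into $G_k$. Using the singular value decomposition, we assume from now on that

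$$A=\begin{bmatrix}I&0\\0&0\end{bmatrix},\quad b=0,\quad x=\begin{bmatrix}z\\y\end{bmatrix},\quad E=\begin{bmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{bmatrix},\quad f=\begin{bmatrix}f_1\\f_2\end{bmatrix}.$$

The residual is then $(z,0)$. For a convergent method, $I-\gamma G_{11}$ has spectral radius less than 1.

For small $(E,f)$ define

$$S(E)=E_{22}-E_{21}(I+E_{11})^{-1}E_{12},\qquad s(E,f)=f_2-E_{21}(I+E_{11})^{-1}f_1 .$$

The rank of $[A+E\ \ \ b+f]$ is $r+\operatorname{rank}[S\ \ s]$. Since minors are polynomials, (R) holds if and only if $S$ and $s$ vanish near 0 in $L$. Condition (R2) reads

$$E_{22}=0,\qquad f_2=0,\qquad E_{21}E_{12}=0,$$

so (R) implies (R2).

**EXAMPLE 1 (Moving Nullspaces).** Let $A=I-P'$ and $b=0$, where $P$ is an irreducible transition matrix. Let $W_t=I-P_t'$ and $v_t=0$, where $P_t$ records one simulated transition from each state. The errors have zero column sums, so (R) holds. Condition (N) generally fails, because the estimated invariant distribution changes with $k$.

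Similarly, (R) holds if $A$ and the errors are skew-symmetric $3\times3$ matrices and $b=f=0$. In this case both the nullspace and the range move.

**EXAMPLE 2 (The Role of the Variance).** Let $b=0$ and let $L$ be spanned by $(E,0)$, where

$$A+\tau E=\begin{bmatrix}1&\tau&0\\0&1&\tau\\ \tau&0&0\end{bmatrix}.$$

Then (R2) holds and (N) fails. Condition (R) also fails, since the determinant is $\tau^3$. This pattern is safe for samplers of finite variance, but not for all integrable ones.

## 3. Convergence under rank consistency

**PROPOSITION 2 (Sufficiency).** *Consider a convergent method and an i.i.d. sampler with pattern $L$. With probability 1, the following hold for all initial iterates.*

*(a) Under (N), $Ax_k-b\to0$.*

*(b) Under (R), $x_k$ converges to a solution of $Ax=b$.*

*(c) Under (R2), if the samples have finite variance, $Ax_k-b\to0$.*

Part (a) is Prop. 5 of [WB13]. In part (b), the iterates are carried along by a moving solution set. The path of the sample averages typically has infinite length, so their displacement cannot be bounded step by step. We use $p$-variation instead.

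Fix $p=3/2$. For a sequence $c$ and an interval of indices $I$, let

$$V(c;I)=\sup\Big(\sum_i\|c_{k_{i+1}}-c_{k_i}\|^p\Big)^{1/p},$$

where the supremum is over finite increasing sequences in $I$. We omit $I$ when it consists of all indices. This is a seminorm, and $V^p$ is superadditive over adjacent intervals. In particular, $V(c)<\infty$ implies that $c$ converges and that $V(c;[K,\infty))\to0$.

We use two known inequalities, in which $C$ depends only on $p$ and the norms. For matrices $B_k$ and vectors $c_k$, Young's inequality [You36] states that

$$\Big\|\sum_{k=j}^{l-1}(B_{k+1}-B_k)(c_{k+1}-c_j)\Big\|\le C\,V(B;[j,l])\,V(c;[j,l]). \tag{4}$$

For a real martingale $N$ with $N_0=0$, the inequality of Pisier and Xu [PX88] states that

$$\mathbf E\{V(N)^p\}\le C\sum_t\mathbf E\{|N_t-N_{t-1}|^p\}. \tag{5}$$

**LEMMA 1.** *The running averages of an i.i.d. integrable sequence have finite $p$-variation with probability 1.*

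**PROOF.** It suffices to treat a scalar sequence $\xi_t$. Averaging does not increase $p$-variation, because

$$\frac1k\sum_{t=1}^kc_t=\int_0^1c_{\lceil uk\rceil}\,du$$

and $\lceil uk\rceil$ is nondecreasing in $k$.

Let $\tilde\xi_t=\xi_t1_{\{|\xi_t|\le t\}}$ and $m_t=\mathbf E\{\tilde\xi_t\}$. Almost surely $\tilde\xi_t=\xi_t$ for all large $t$. The averages of the two sequences therefore differ eventually by a constant multiple of $1/k$, which has finite variation. Also $\sum_t|m_{t+1}-m_t|\le\mathbf E\{|\xi_1|\}$, so the averages of $m_t$ have finite $p$-variation.

Let $N_k=\sum_{t\le k}(\tilde\xi_t-m_t)/t$. Since

$$\sum_tt^{-p}\,\mathbf E\{|\tilde\xi_t|^p\}\le C\,\mathbf E\{|\xi_1|\},$$

Eq. (5) gives $V(N)<\infty$ almost surely. The identity

$$\frac1k\sum_{t=1}^k(\tilde\xi_t-m_t)=N_k-\frac1k\sum_{t=1}^kN_{t-1}$$

completes the proof. □

**LEMMA 2.** *Let (1) be convergent. Let $(A_k,b_k,G_k)$ be any sequence of finite $p$-variation that converges to $(A,b,G)$ and satisfies $\operatorname{rank}[A_k\ \ b_k]\le r$ for large $k$. Then the recursion $x_{k+1}=x_k-\gamma G_k(A_kx_k-b_k)$ converges to a solution. Moreover, there are $K$ and $C$ such that, when it is started from any point at any time $j\ge K$,*

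$$\sup_{k\ge j}\|x_k\|\le C(1+\|x_j\|).$$

**PROOF.** With $X_k=(x_k,1)$ we have $X_{k+1}=T_kX_k$, where

$$T_k=\begin{bmatrix}I-\gamma G_kA_k&\gamma G_kb_k\\0&1\end{bmatrix}\to T.$$

Since (1) is convergent, the powers of $T$ converge to a projection $\Pi$ onto $\mathbf N([A\ \ {-b}])$, a space of dimension $n+1-r$. Hence there is a norm in which $\|T-\Pi\|<\kappa$ for some $\kappa<1$.

For large $k$, let $\Pi_k$ be the spectral projection of $T_k$ associated with a small disk around 1. It has rank $n+1-r$ and is a smooth function of $T_k$, so $\{\Pi_k\}$ has finite $p$-variation.

The matrix $T_k$ fixes $\mathbf N([A_k\ \ {-b_k}])$ pointwise. By the rank assumption, this space has dimension at least $n+1-r$, so it equals the range of $\Pi_k$. Thus

$$T_k\Pi_k=\Pi_kT_k=\Pi_k .$$

Let $X_k^0=\Pi_kX_k$ and $X_k^1=X_k-X_k^0$. It follows that

$$X^0_{k+1}-X^0_k=(\Pi_{k+1}-\Pi_k)X_{k+1},$$

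$$X^1_{k+1}=(T_k-\Pi_k)X^1_k-(\Pi_{k+1}-\Pi_k)X_{k+1}.$$

Given $\epsilon>0$, choose $K$ so that $V(\{\Pi_k\};[K,\infty))\le\epsilon$ and $\|T_k-\Pi_k\|\le\kappa$ for $k\ge K$. For $K\le j<l$, let $M=\|X_j\|+V(X;[j,l])$, which bounds $\|X_k\|$ on $[j,l]$.

Apply Eq. (4) to the first recursion on each interval of a partition, and use superadditivity. This gives $V(X^0;[j,l])\le C\epsilon M$. The second recursion is contractive, so

$$V(X^1;[j,l])\le2\Big(\sum_{k=j}^l\|X_k^1\|^p\Big)^{1/p}\le C\big(\|X_j\|+\epsilon M\big).$$

Here $C$ is independent of $\epsilon$, $j$, and $l$. For small $\epsilon$ we obtain $M\le C'\|X_j\|$, uniformly in $l$. This proves the bound and the convergence of $X_k$. The limit is fixed by $T$, so it corresponds to a solution. □

**PROOF OF PROPOSITION 2.** (a) Under (N), $A_kx_k$ does not involve $y_k$. Hence $z_{k+1}=(I-\gamma G_{11}+o(1))z_k+o(1)$, and $z_k\to0$.

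(b) The error $(E_k,f_k)=(A_k-A,b_k-b)$ belongs to $L$, so the rank assumption of Lemma 2 holds. The variation assumption follows from Lemma 1 and the Lipschitz property of $\Gamma$.

(c) By the law of the iterated logarithm, $(E_k,f_k)=\tilde O(k^{-1/2})$. For large $k$, define

$$\hat A_k=A_k-\begin{bmatrix}0&0\\0&S(E_k)\end{bmatrix},\qquad \hat b_k=b_k-\begin{bmatrix}0\\s(E_k,f_k)\end{bmatrix}.$$

These sequences have finite $p$-variation, and $[\hat A_k\ \ \hat b_k]$ has rank $r$. By (R2),

$$A_k-\hat A_k=\tilde O(k^{-3/2}),\qquad b_k-\hat b_k=\tilde O(k^{-1}).$$

Lemma 2, applied to $(\hat A_k,\hat b_k,G_k)$, gives a bounded trajectory $\hat x_k$ of the modified recursion. Applied to $(\hat A_k,0,G_k)$, it shows that the products of consecutive matrices $I-\gamma G_k\hat A_k$, $k\ge K$, are uniformly bounded. Variation of constants now yields

$$\|x_k-\hat x_k\|\le C+\sum_{t=K}^{k-1}\Big(\tilde O(t^{-3/2})\|x_t-\hat x_t\|+\tilde O(t^{-1})\Big).$$

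By Gronwall's inequality, $x_k=\tilde O(1)$, so $E_kx_k\to0$. Hence $z_{k+1}=(I-\gamma G_{11}+o(1))z_k+o(1)$, and $z_k\to0$. □

## 4. Divergence in the absence of consistency

**PROPOSITION 3 (Necessity).** *Suppose that $L$ violates (N).*

*(a) If $L$ violates (R), there is a constant matrix $G$ with the following property. For each $\gamma\in(0,1)$, iteration (1) is convergent, but for some i.i.d. sampler with pattern $L$, the residuals of (2) with $G_k=G$ are almost surely unbounded from Lebesgue almost every initial iterate.*

*(b) If $L$ violates (R2), the same holds with a Gaussian sampler.*

### 4.1. A reduced iteration

A real vector space is not the union of two proper algebraic subsets. Therefore a single $(E,f)\in L$ violates both of the conditions in question. We use samples

$$(W_t,v_t)=(A,b)+\xi_t(E,f)$$

with scalar $\xi_t$, and we denote the running average of $\xi_t$ by $\theta_k$.

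For vectors $u,w\in\Re^{n-r}$ and $g\in\Re^r$, let

$$G=\begin{bmatrix}I&gw'\\0&uw'\end{bmatrix}.$$

Since $GA=A$, iteration (1) is convergent. If $y_1$ is a multiple of $u$, then $y_k=\alpha_ku$ for all $k$, and (2) becomes

$$\begin{aligned}z_{k+1}&=(1-\gamma)z_k-\gamma\theta_k(Fz_k+\alpha_kh-d_1),\\ \alpha_{k+1}&=\alpha_k-\gamma\theta_k(q'z_k+c\alpha_k-d_2),\end{aligned} \tag{6}$$

where

$$q'=w'E_{21},\qquad c=w'E_{22}u,\qquad d_2=w'f_2,$$

$$F=E_{11}+gq',\qquad h=E_{12}u+cg,\qquad d_1=f_1+d_2g.$$

We will always choose $u,w$ so that $E_{12}u\ne0$ or $c\neq0$. We take $g=0$ if $E_{12}u\ne0$, and any $g\ne0$ otherwise. Then $h\ne0$.

Let $\mathcal B$ be the event that $z_k$ is bounded for every initial condition of (6). When $\theta_k$ is bounded, the first equation of (6) shows that

$$\text{on }\mathcal B,\quad \theta_k\alpha_k\text{ is bounded for every initial condition.} \tag{7}$$

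It suffices to arrange that $\mathbf P(\mathcal B)=0$. The initial iterates of (2) that give bounded residuals then lie almost surely in a proper affine subspace, and Fubini's theorem gives the conclusion.

Let $T(\theta_k)$ be the linear part of (6). Its determinant is a polynomial in $\theta_k$ that is nonzero at 0. If $\xi_t$ has no atoms, all the $T(\theta_k)$ are thus almost surely invertible. In that case every solution of the homogeneous recursion, started at any time, is the difference of two solutions of (6). So (7) applies to it as well.

### 4.2. Integrable samples

We first show that a small bias causes divergence. We then imitate the bias with unbiased samples.

**LEMMA 3.** *Suppose $(E,f)$ violates (N) and (R). There are $u,w$ such that, for all small $\tau>0$, the event $\mathcal B$ fails whenever $\theta_k\to\tau$ and all the $T(\theta_k)$ are invertible.*

**PROOF.** On $\mathcal B$, all solutions of (6) are bounded, by (7). The rational functions $S(\tau E)$ and $s(\tau E,\tau f)$ are not both identically zero.

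Suppose first that $S(\tau E)\not\equiv0$. Choose $u,w$ with $w'S(\tau E)u<0$ for all small $\tau>0$. This forces $E_{12}u\ne0$ or $c\ne0$. We have

$$\frac{I-T(\tau)}{\gamma}=\begin{bmatrix}I&g\\0&1\end{bmatrix}\begin{bmatrix}I+\tau E_{11}&\tau E_{12}u\\ \tau q'&\tau c\end{bmatrix},$$

whose determinant is $\det(I+\tau E_{11})\,w'S(\tau E)u<0$. Hence $T(\tau)$ has a real eigenvalue greater than 1.

Decompose vectors as $X^++X^-$, according to the eigenvalues of $T(\tau)$ of modulus greater than 1 and at most 1. In suitable norms, and for some $\epsilon>0$, the matrix $T(\tau)$ expands $X^+$ by at least $1+3\epsilon$ and $X^-$ by at most $1+\epsilon$. For large $k$, $T(\theta_k)$ therefore preserves the cone $\|X^-\|\le\|X^+\|$ and expands $X^+$ there by at least $1+2\epsilon$. This gives an unbounded homogeneous solution, a contradiction.

Suppose next that $S(\tau E)\equiv0$. Then $E_{22}=0$, so we can choose $u$ with $E_{12}u\ne0$. Choose $w$ with $w's(\tau E,\tau f)\ne0$ for all small $\tau>0$. Any limit point $(\bar z,\bar\alpha)$ of the Cesàro means of a bounded solution of (6) satisfies

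$$(I+\tau E_{11})\bar z+\tau\bar\alpha E_{12}u=\tau f_1,\qquad q'\bar z=d_2 .$$

Eliminating $\bar z$ gives $w's(\tau E,\tau f)=\bar\alpha\, w'S(\tau E)u=0$, a contradiction. □

**PROOF OF PROPOSITION 3(a).** Let $\xi_t=\psi(\omega_t)$, where the $\omega_t$ are i.i.d. uniform on $[0,1]$ and $\psi$ belongs to the Banach space of mean-zero functions in $L^1[0,1]$.

Let $Z_K$ be the maximum of $\|z_k\|$ over $k\le K$ and over initial conditions in a fixed affine basis of $\Re^{r+1}$. Then $\mathcal B=\{\sup_KZ_K<\infty\}$. Since $Z_K$ is a continuous function of $\xi_1,\dots,\xi_K$, the sets

$$\mathcal F_N=\{\psi\mid \mathbf P(Z_K\le N)\ge1/N\text{ for all }K\},\qquad N=1,2,\dots,$$

are closed.

Suppose that $\mathcal F_N$ has an interior point. By density, it has one that is a nonconstant polynomial $\psi$. For small $\tau>0$, it then contains all the mean-zero functions

$$\psi+\tau-(\tau/\delta)1_{[0,\delta]},\qquad 0<\delta<1,$$

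since these lie within $2\tau$ of $\psi$. With probability $(1-\delta)^K$, the first $K$ samples from such a function coincide with the biased samples $\psi(\omega_t)+\tau$.

Letting $\delta\to0$ and then $K\to\infty$, we find that $\mathbf P(\mathcal B)\ge1/N$ for the biased samples. These have no atoms and their averages converge to $\tau$, which contradicts Lemma 3.

By Baire's theorem, some $\psi$ lies in no $\mathcal F_N$. For this $\psi$ we have $\mathbf P(\sup_KZ_K\le N)<1/N$ for all $N$, so $\mathbf P(\mathcal B)=0$. □

### 4.3. Gaussian samples

**PROOF OF PROPOSITION 3(b).** Let $\xi_t$ be Gaussian with mean 0 and variance $\sigma^2>0$. Almost surely, $\theta_k=\tilde O(k^{-1/2})$ and $\theta_{k+1}-\theta_k=\tilde O(k^{-1})$. Put

$$\Theta_k=\sum_{t<k}\theta_t,\qquad D_k=\sum_{t<k}\theta_t^2 .$$

The covariance of $\theta_s$ and $\theta_t$ is $\sigma^2/\max\{s,t\}$. Hence $D_k$ has variance $O(\log k)$, and $D_k/\log k\to\sigma^2$ in probability.

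Also, $(\sqrt k\,\theta_k,\Theta_k/\sqrt k)$ is Gaussian with nonsingular limiting covariance $\sigma^2\begin{bmatrix}1&1\\1&2\end{bmatrix}$. It follows that, for either choice of sign,

$$\limsup_{k\to\infty}\ \min\{\pm\sqrt k\,\theta_k,\ \pm\Theta_k/\sqrt k\}=\infty\qquad\text{with probability 1}. \tag{8}$$

Indeed, the left side exceeds any given number with positive probability, and it is measurable with respect to the tail $\sigma$-field.

Consider the homogeneous solution of (6) that equals $(0,1)$ at a sufficiently late time, and let $\zeta_k=z_k/\alpha_k$. By induction, $\|\zeta_k\|\le1$ and $\alpha_k>0$, with

$$\frac{\alpha_{k+1}}{\alpha_k}=1-\gamma\theta_k(q'\zeta_k+c),\qquad \zeta_{k+1}=(1-\gamma)\zeta_k-\gamma\theta_kh+O\big(|\theta_k|\|\zeta_k\|+\theta_k^2\big).$$

Two applications of (3) give first $\zeta_k=\tilde O(k^{-1/2})$ and then $\zeta_k=-\theta_kh+\tilde O(k^{-1})$. Therefore

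$$\log\alpha_k=-\gamma c\,\Theta_k+\big(\gamma q'h-\gamma^2c^2/2\big)D_k+O(1). \tag{9}$$

There are three ways in which (R2) can fail.

(i) $E_{22}\ne0$. Choose $u,w$ with $c\ne0$. Since $D_k=\tilde O(1)$, Eqs. (8) and (9) show that $\theta_k\alpha_k$ is almost surely unbounded.

(ii) $E_{22}=0$ and $E_{21}E_{12}\ne0$. Choose $u,w$ with $q'h=w'E_{21}E_{12}u>0$, and take $\sigma^2=1/(\gamma q'h)$. Then $\log\alpha_k=D_k/\sigma^2+O(1)$. Since $|\theta_k|e^{D_k/\sigma^2}\to\infty$ in probability, $\theta_k\alpha_k$ is almost surely unbounded.

(iii) $E_{22}=0$, $E_{21}E_{12}=0$, and $f_2\ne0$. Choose $u,w$ with $E_{12}u\ne0$ and $d_2\ne0$. Then $c=0$ and $q'h=0$. Here we consider a solution of (6) itself. On $\mathcal B$ we have $\alpha_{k+1}-\alpha_k=\tilde O(k^{-1/2})$, so $\alpha_k=\tilde O(k^{1/2})$ and $\theta_k\alpha_k$ has increments $\tilde O(k^{-1/2})$. By (3),

$$z_k=-\theta_k\alpha_kh+\tilde O(k^{-1/2}).$$

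Thus $q'z_k=\tilde O(k^{-1/2})$ and $\alpha_k=\gamma d_2\Theta_k+\tilde O(1)$. By (8), $\theta_k\alpha_k$ is almost surely unbounded on $\mathcal B$.

In each case (7) gives $\mathbf P(\mathcal B)=0$. □

## 5. Undecidability for a single method

A pattern that is not safe may still be harmless for a particular method. We examine this for the two methods used in Examples 10 and 11 of [WB13]:

- the *projection iteration*, with $G_k=I$ and a stepsize $\gamma\in(0,1]$;
- the *proximal iteration*, $x_{k+1}=x_k-(A_k+\beta I)^{-1}(A_kx_k-b_k)$ with $\beta>0$, where a step is skipped if the inverse does not exist.

Fix one of them, together with its parameter. In the proximal case we write $\gamma=1/\beta$.

### 5.1. The construction

By an *automaton* we mean two rational column-stochastic $18\times18$ matrices $M_1,M_2$ and a rational probability vector $\pi$. The *value* of a word $i_1,\dots,i_l\in\{1,2\}$, $l\ge0$, is

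$$18\,e_1'M_{i_l}\cdots M_{i_1}\pi,$$

where $e_i$ is the $i$th unit vector. The automaton is *empty* if no word has value greater than 1. No algorithm decides whether a given automaton is empty (Rote [Rot24], Theorem 1(c)).

Following [BT00], let $M_3=18\,\pi e_1'$. For $y=(\mu,\nu)\in\Re^{36}$, define the idempotent affine maps

$$P_i(y)=(\mu,M_i\mu),\ \ i=1,2,3,\qquad P_4(y)=(\nu,\nu),\qquad P_5(y)=\bar y:=(\pi,\pi).$$

Let $Q_i(y)=P_i(y)-y$ for $i=1,\dots,5$, and let $Q_0(y)=y$.

The unknown is $x=(z_0,\dots,z_5,y)\in\Re^{252}$, with each block in $\Re^{36}$. Given coefficients $\xi_t=(\xi_{0,t},\dots,\xi_{5,t})$, we define the samples by

$$W_tx-v_t=\Big(z_0-\xi_{0,t}Q_0(y),\ \dots,\ z_5-\xi_{5,t}Q_5(y),\ -\sum_{i=1}^5\xi_{i,t}z_i\Big). \tag{10}$$

Here $A=\operatorname{diag}(I,0)$ and $b=0$ do not depend on the automaton, and the deterministic iteration is convergent. The automaton determines only a six-dimensional pattern with a computable rational basis. This pattern violates both (N) and (R2).

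Let $\theta_k$ be the running average of $\xi_t$. If $\theta_k\to0$, then for all large $k$,

$$z_{i,k+1}=az_{i,k}+(1-a)\theta_{i,k}Q_i(y_{k+\iota}),\qquad y_{k+1}=y_k+\gamma\sum_{i=1}^5\theta_{i,k}z_{i,k+\iota}, \tag{11}$$

where $(\iota,a)=(0,1-\gamma)$ for the projection iteration and $(\iota,a)=(1,1/(1+\gamma))$ for the proximal iteration. Since $A_k$ is block triangular, $\xi_0$ has no effect on $y,z_1,\dots,z_5$, or on which steps are skipped. Its role is to make $y$ visible in the residual.

We use two fixed mean-zero laws on $\Re^6$, both with independent coordinates. Under $\mathcal D_1$, every coordinate is $\pm1$ with equal probability. Under $\mathcal D_2$, coordinate 0 is replaced by $\chi-\mathbf E\{\chi\}$, where $\chi$ has density

$$\frac{c_0}{x^2\log x\,(\log\log x)^2},\qquad x\ge3,$$

and $c_0$ is the normalizing constant.

**PROPOSITION 4 (Encoding an Automaton).** *For the samples (10), the following hold for every initial iterate.*

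*(a) Let the automaton be empty. If $\{\xi_t\}$ is bounded and $\theta_k\to0$, the iterates are bounded and the residuals converge to 0. The same holds almost surely if $\{\xi_t\}$ is i.i.d. and integrable with mean 0.*

*(b) Let the automaton be nonempty. The iterates are almost surely unbounded if $\{\xi_t\}$ is i.i.d. with law $\mathcal D_1$. The residuals are almost surely unbounded if it is i.i.d. with law $\mathcal D_2$.*

*(c) Let the automaton be nonempty. There is a deterministic sequence $\xi_t\in\{-1,0,1\}^6$, with $\theta_k=O(k^{-1/2})$, for which the residuals are unbounded.*

Each question in the next proposition thus has the answer "yes" exactly when the automaton is empty.

**PROPOSITION 5 (Undecidability).** *For either iteration, with any fixed parameter in the stated range and any fixed initial iterate, each of the following questions about the rational data in (10) is undecidable.*

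*(i) Are the iterates almost surely bounded under i.i.d. sampling from $\mathcal D_1$?*

*(ii) Do the residuals converge to 0 almost surely under i.i.d. sampling from $\mathcal D_2$?*

*(iii) Do they converge to 0 almost surely for every i.i.d. sampler with this pattern?*

*(iv) Do they converge to 0 for every bounded sample sequence with this pattern and with $(A_k-A,b_k-b)=O(k^{-1/2})$?*

The sequences in (iv) satisfy the rate condition in Assumption 5 of [WB13]. The obstruction therefore persists at the usual Monte Carlo rate.

### 5.2. Convergence for empty automata

The idea is that $y_{k+1}$ is, up to summable errors, a convex combination of earlier iterates and their images under the $P_i$.

**PROOF OF PROPOSITION 4(a).** We use only that

$$\theta_k\to0,\qquad \sum_k\|\theta_{k+1}-\theta_k\|^2<\infty. \tag{12}$$

For bounded coefficients the increments are $O(1/k)$. For i.i.d. coefficients, (12) follows from the strong law and Lemma 1.

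For $\mu\in\Re^{18}$, let $|\mu|$ be the supremum of $\|M\mu\|_1$ over all products $M$ of $M_1,M_2,M_3$, including the identity. The factors between two successive occurrences of $M_3$ contribute the value of a word, which lies in $[0,1]$. Hence $|\mu|\le18\|\mu\|_1$ and $|\pi|=1$. The norm $|y|=\max\{|\mu|,|\nu|\}$ therefore satisfies

$$|P_i(y)|\le\max\{|y|,1\},\qquad i=1,\dots,5. \tag{13}$$

Let (11) hold for $k\ge k_0$. Eliminating the $z_i$, we obtain

$$y_{k+1}=y_k+\varepsilon_k+\sum_{i=1}^5\sum_{t=k_0}^{k+\iota-1}w_{i,k,t}\,Q_i(y_{t+\iota}), \tag{14}$$

where $\varepsilon_k$ decays geometrically and

$$w_{i,k,t}=\gamma(1-a)a^{k+\iota-1-t}\theta_{i,k}\theta_{i,t}.$$

Terms with $t=k$ occur only if $\iota=1$, and their weights are nonnegative. We set $w_{i,k,k}=0$ if $\iota=0$, and we let $\bar w_k=\sum_iw_{i,k,k}$.

For $t<k$, the negative part of $\theta_{i,k}\theta_{i,t}$ is at most

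$$(\theta_{i,k}-\theta_{i,t})^2\le(k-t)\sum_{j=t}^{k-1}\|\theta_{j+1}-\theta_j\|^2 .$$

By (12), the sequence $d_k=|\varepsilon_k|+2\sum_{i,t}\max\{-w_{i,k,t},0\}$ is therefore summable.

Fix $\kappa\in(a,1)$. Both $\bar w_k$ and $\delta_k=\sum_i\sum_{t<k}|w_{i,k,t}|\kappa^{t-k}$ converge to 0. Choose $k_1\ge k_0$ so that $1-\delta_k\ge\kappa(1+\bar w_k)$ for $k\ge k_1$. Let $R_k=R\geq1$ for $k\le k_1$, and let $R_{k+1}=(1+d_k)R_k$ for $k\ge k_1$. The sequence $R_k$ is bounded.

For a linear functional $\ell$ of dual norm at most 1, put $g_k=R_k-\ell(y_k)$. We claim that, for all such $\ell$,

$$g_k\ge0\quad(k\ge k_0),\qquad g_k\ge\kappa g_{k-1}\quad(k>k_0). \tag{15}$$

This holds up to index $k_1$ if $R$ is large. Assume that it holds up to $k\ge k_1$. For $k_0\le j\le k$ we then have $|y_j|\le R_j$, so by (13),

$$\ell(Q_i(y_j))\le g_j\le\kappa^{j-k}g_k,\qquad |Q_i(y_j)|\le2R_k .$$

Let $\hat y$ be the right side of (14) without the terms $t=k$. We use the first bound for the positive weights and the second for the negative ones, and obtain

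$$R_{k+1}-\ell(\hat y)\ge(1-\delta_k)g_k\ge0 .$$

Thus $|\hat y|\le R_{k+1}$. Now

$$(1+\bar w_k)y_{k+1}=\hat y+\sum_iw_{i,k,k}P_i(y_{k+1}).$$

By (13), this gives first $|y_{k+1}|\le R_{k+1}$ and then

$$(1+\bar w_k)g_{k+1}\ge R_{k+1}-\ell(\hat y)\ge(1-\delta_k)g_k .$$

This completes the induction for (15). Hence $y_k$ is bounded, and (11) shows that $z_{i,k}\to0$ for all $i$. □

### 5.3. Divergence for nonempty automata

We will show that the fluctuations of the sample averages repeatedly execute a word of large value. Fix a word $i_1,\dots,i_l$ of value $\rho_0>1$. Applying the maps $P_i$ in the order

$$i_1,\,4,\,i_2,\,4,\,\dots,\,i_l,\,4,\,3,\,4 \tag{16}$$

sends $y=(\mu,\nu)$ to $\phi(y)\bar y$, where $\phi(y)=18\,e_1'M_{i_l}\cdots M_{i_1}\mu$. Note that $\phi(\bar y)=\rho_0$.

Let $\omega_{i,k}=\gamma\theta_{i,k}^2$ for $i=1,\dots,5$. Given $\epsilon>0$, call an interval of indices $I$ a *block of type $i$* if

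$$\sum_{k\in I}\omega_{i,k}\ge1/\epsilon,\qquad \sum_{k\in I}\ \sum_{j\in\{1,\dots,5\}\setminus\{i\}}\omega_{j,k}\le\epsilon .$$

An *$N$-program* is a succession of adjacent blocks: $N$ of type 5, followed by $N$ repetitions of the types (16). It has $mN$ blocks, where $m=2l+3$.

**LEMMA 4.** *There are $\epsilon>0$, $\rho\in(1,2)$, and $N_0$, depending only on the automaton and the word, with the following property. Suppose that, for $i=1,\dots,5$,*

$$\theta_{i,k}=O(k^{-2/5}),\qquad\theta_{i,k+1}-\theta_{i,k}=O(1/k),\qquad z_{i,k}=O(1).$$

*Then for every $N$-program with $N\ge N_0$ that begins sufficiently late, we have $\|y\|\ge\rho^N$ at its beginning or at its end.*

**PROOF.** By (11), $y_{k+1}-y_k=O(k^{-2/5})$. Hence $\delta_k=k^{-4/5}(1+\|y_k\|)$ satisfies $\delta_{k+1}/\delta_k\to1$, and $\theta_{i,k}Q_i(y_{k+\iota})$ has increments $O(\delta_k)$. By (3), $z_{i,k+\iota}=\theta_{i,k}Q_i(y_k)+O(\delta_k)$, so

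$$y_{k+1}=y_k+\sum_{i=1}^5\omega_{i,k}Q_i(y_k)+O\big(k^{-6/5}(1+\|y_k\|)\big). \tag{17}$$

Below, $C$ denotes constants that depend only on the automaton and the word.

Consider a sufficiently late block of type $i$. There, (17) applies the maps $(1-\omega_{i,k})\,\mathrm{id}+\omega_{i,k}P_i$, with perturbations of total size at most $C\epsilon(1+\max\|y_k\|)$, the maximum being over the block. Since $P_i$ is affine and idempotent, every composition of these maps has the form $\lambda\,\mathrm{id}+(1-\lambda)P_i$ with $\lambda\in[0,1]$. Over the whole block, $\lambda\le e^{-1/\epsilon}\le\epsilon$.

For small $\epsilon$, variation of constants gives first $\max\|y_k\|\le C(1+\|y_{\rm start}\|)$ and then

$$\|y_{\rm end}-P_i(y_{\rm start})\|\le C\epsilon(1+\|y_{\rm start}\|). \tag{18}$$

Consequently, one pass through (16) sends $y$ to within $C\epsilon(1+\|y\|)$ of $\phi(y)\bar y$.

Fix $1<\rho<\rho_1<\min\{\rho_0,2\}$. The set

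$$\mathcal K=\{y\mid\phi(y)\ge1,\ \|y\|\le2\|\bar y\|\phi(y)\}$$

contains $\bar y$ in its interior. On $\mathcal K$, the error of one pass is at most $C\epsilon\phi(y)$. For small $\epsilon$, each pass therefore preserves $\mathcal K$ and multiplies $\phi$ by at least $\rho_1$.

Suppose that $\|y\|<\rho^N$ at the beginning of the program. By (18), a block of type 5 turns a distance $d$ from $\bar y$ into at most $d/2+C\epsilon$. After $N$ such blocks the distance is at most $C(\rho/2)^N+2C\epsilon$, so $y\in\mathcal K$ if $\epsilon$ is small and $N$ is large. At the end of the program $\phi(y)\ge\rho_1^N$, which gives $\|y\|\ge\rho^N$ for large $N$. □

**LEMMA 5.** *Let $\xi_{i,t}$, $i=1,\dots,5$, $t\ge1$, be independent symmetric signs. Almost surely, for all large $J$, the interval $[2^J,2^{2J})$ contains an $N$-program with $N=\lceil\sqrt{\log J}\rceil$.*

**PROOF.** Let $\Lambda_k=k(\theta_{1,k},\dots,\theta_{5,k})$. Choose $\eta>0$ with $64\gamma\eta^2\le\epsilon$, and then choose $H$ with $3H/16-4\eta\ge\sqrt{8/(\gamma\epsilon)}$. Let $\mathcal E_{j,i}$ be the event that

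$$\Big\|2^{-j/2}(\Lambda_{2^j+t}-\Lambda_{2^j})-H\frac{t}{2^j}\Big(1-\frac t{2^j}\Big)e_i\Big\|_\infty<\eta,\qquad 0\le t\le2^j .$$

Events with different $j$ are independent. By Donsker's theorem and the full support of Wiener measure, their probabilities exceed some $p_0>0$ for all large $j$.

Put $s_j=2^{-j/2}\|\Lambda_{2^j}\|_\infty$. If $s_j\le3\eta$ and $\mathcal E_{j,i}$ occurs, then $[2^j,2^{j+1})$ is a block of type $i$. Indeed, the other four coordinates contribute at most $64\gamma\eta^2$, while the middle half of the interval contributes at least $\gamma(3H/16-4\eta)^2/8$ to $\sum_k\omega_{i,k}$.

On any $\mathcal E_{j,i}$ we have $s_{j+1}\le(s_j+\eta)/\sqrt2$. The law of the iterated logarithm gives $s_j=O(\sqrt{\log j})$ almost surely. For large $J$ and $j\in[J,2J)$, any $N$ consecutive such events therefore bring $s_j$ below $3\eta$, and further events keep it there. So a prescribed run of $(m+1)N$ consecutive events produces an $N$-program.

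The range $[J,2J)$ contains $\lfloor J/((m+1)N)\rfloor$ disjoint windows of this length. In each, the run occurs with probability at least $p_0^{(m+1)N}=J^{-o(1)}$. The probability that it occurs in none is at most $\exp(-J^{1-o(1)})$. This is summable, and the Borel–Cantelli lemma applies. □

**PROOF OF PROPOSITION 4(b).** Under either law, the hypotheses of Lemma 4 on $\theta_k$ hold almost surely. If $y_k=O((\log\log k)^2)$, then $z_{1,k},\dots,z_{5,k}$ are bounded by (11). Lemmas 4 and 5 then give, for all large $J$, an index $k\in[2^J,2^{2J}]$ with $\|y_k\|\ge\rho^{\sqrt{\log J}}$. This grows faster than $(\log J)^2$, a contradiction. Thus

$$\limsup_{k\to\infty}\frac{\|y_k\|}{(\log\log k)^2}=\infty\qquad\text{with probability 1}. \tag{19}$$

Now consider $\mathcal D_2$. Direct integration gives

$$\mathbf E\{\chi1_{\{\chi>k\}}\}=\frac{c_0}{\log\log k},\qquad k\,\mathbf P(\chi>k)\to0,\qquad \mathbf E\{\chi^21_{\{\chi\le k\}}\}=O\Big(\frac k{\log k}\Big).$$

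Truncating at $k$ and using Chebyshev's inequality, we see that $\theta_{0,k}\log\log k\to-c_0$ in probability.

Condition on coordinates $1,\dots,5$ of the noise. They determine $\{y_k\}$ and are independent of coordinate 0. By (19), there is a subsequence on which $\|y_{k+\iota}\|\ge(\log\log k)^2$. Along a further subsequence, $\theta_{0,k}\log\log k\to-c_0$ almost surely. Therefore

$$z_{0,k+1}-az_{0,k}=(1-a)\theta_{0,k}\,y_{k+\iota} \tag{20}$$

is almost surely unbounded, and so is the residual. □

**PROOF OF PROPOSITION 4(c).** We specify the partial sums $k\theta_{i,k}$. Let $k\theta_{0,k}=\lceil\sqrt k\rceil$. Choose a power of two $B$ with $\rho^{B/m}\ge4$, and choose $H>0$ with $\gamma H^2\ge32B/\epsilon$.

For large $j$, divide $[2^j,2^{j+1})$ into $B$ equal intervals and assign each a type $i\in\{1,\dots,5\}$. On an interval of type $i$, let $k\theta_{i,k}$ rise by unit steps from 0 to $\lfloor H2^{j/2}\rfloor$, stay there, and descend by unit steps to reach 0 at the end. The other four sums stay at 0, and all five are 0 before the first such interval.

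Then $\theta_k=O(k^{-1/2})$. For large $j$ the level part occupies at least half of the interval, so $\sum_k\omega_{i,k}\ge\gamma H^2/(32B)$ and the interval is a block of type $i$.

For each large $J$ that is a power of two, assign the types so that $[2^J,2^{2J})$ contains an $N$-program with $N=\lfloor BJ/m\rfloor$. If the residuals were bounded, (20) would give $y_k=O(\sqrt k)=O(2^J)$ for $k\le 2^{2J}$. Lemma 4 would also give such a $k$ with $\|y_k\|\ge\rho^N\ge4^J/\rho$, a contradiction. □

## 6. Concluding remarks

We have determined the linear error structures under which i.i.d. sample averages can be substituted into every convergent method without stabilization. We have also shown that the corresponding question for a single classical method has no algorithmic answer. Table 1 collects the results.

**TABLE 1.** *Exact conditions on the pattern for convergence of the residuals*

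| Methods | Sampling | Condition | Reference |
|---|---|---|---|
| All convergent methods | All integrable i.i.d. | (N) or (R) | Prop. 1(a) |
| All convergent methods | All i.i.d. of finite variance | (N) or (R2) | Prop. 1(b) |
| Projection or proximal | All integrable i.i.d., or the fixed law $\mathcal D_2$ | Undecidable | Prop. 5(ii), (iii) |
| Projection or proximal | All bounded sequences with error $O(k^{-1/2})$ | Undecidable | Prop. 5(iv) |

Nonempty automata can be enumerated, so empty ones cannot. In the settings of the last two rows, every sound system of algorithmically checkable convergence certificates therefore misses some convergent instance.

For a single i.i.d. law of finite variance, we have proved undecidability only for boundedness of the iterates. We do not know whether convergence of the residuals is decidable in that case.
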